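# Limits of Kernel Selection for Robust MMD Estimation of Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum maximum mean discrepancy (MMD) estimators resist outliers to a degree that depends on the kernel. We study how much the choice of kernel can achieve for a $d$-dimensional Gaussian with unknown mean and unknown covariance, whose eigenvalues lie in $[1/\kappa,1]$. Over all continuous translation-invariant kernels, the smallest worst-case standardised gross-error sensitivity is $\min\{\kappa,2^{d/2}\}$ up to a factor $2^{O(\sqrt d)}$. The factor is polynomial in $d$ when $\log_2\kappa/d$ stays away from $1/2$. A Gaussian kernel with one of two lengthscales attains this value. The obstruction persists at finite contamination: if $\kappa$ is exponential in $d$, an exponentially small proportion of outliers prevents any such kernel from estimating all variances to within a fixed factor. For radial kernels, the sensitivity bound holds at a single distribution, so oracle tuning does not avoid it. It also extends to all bounded continuous kernels, with a loss that is a root of the condition number of their information metric.

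## 1 Introduction

Let $\{\mathbb P_\theta\}$ be a family of distributions on $\mathbb R^d$ from which we can simulate, and let $\mathbb Q$ be the distribution of the data. A minimum MMD estimator selects the $\mathbb P_\theta$ whose kernel mean embedding is nearest to that of $\mathbb Q$. Briol et al. (2019) developed the statistical theory of these estimators and proved that their influence functions are bounded under mild conditions.

The size of this bound depends on the kernel. For the isotropic Gaussian location model and a Gaussian kernel of lengthscale $l$, Briol et al. (2019, Section 4) found that the gross-error sensitivity contains a factor $2^{d/2}$ when $l$ is small, and that this factor disappears when $l$ is of order $\sqrt d$. They observed similar behaviour in an isotropic scale model, and proposed mixtures of kernels as a possible source of further gains. These examples suggest that the curse of dimensionality can be tuned away. We show that, for translation-invariant kernels, this fails once the covariance matrix is unknown and may be badly conditioned.

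In subsequent work, Chérief-Abdellatif and Alquier (2022) proved that, for kernels bounded by one, a proportion $\epsilon$ of outliers adds at most $4\epsilon$ to the error measured in MMD. For a Gaussian mean and a Gaussian kernel this becomes a parameter error of order $\epsilon\sqrt d$. Wu et al. (2020) showed that the Gaussian kernel does miss the optimal order $\epsilon$ in that problem, and Jacobs et al. (2026) discuss its loss of robustness at large lengthscales. These negative results concern one family of kernels. At small lengthscales, MMD approaches a multiple of the $L^2$ distance, which is a density power divergence (Basu et al., 1998). Kanamori and Fujisawa (2014) characterised these divergences, within a class of separable scores, by exact affine invariance. That characterisation does not limit what a non-invariant kernel can do on a bounded set of covariances.

The Gaussian problem itself is not the obstacle. Affine equivariant M-estimators can have sensitivity polynomial in $d$ at every covariance matrix (Maronna, 1976; Hampel et al., 1986). Other estimators withstand a constant proportion of outliers in every dimension (Diakonikolas et al., 2016; Chen et al., 2018). We are not aware of an earlier exponential lower bound for this model that holds across all translation-invariant kernels.

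Our contributions are as follows.

1. In Section 3 we prove lower bounds for every continuous translation-invariant kernel, under both infinitesimal and finite contamination. We then show that two Gaussian kernels essentially attain the sensitivity bound, and the finite-contamination bound at high accuracy.
2. In Section 4 we consider two possible ways around these bounds: tuning a radial kernel to the true distribution, and giving up translation invariance. The first fails. The second can give a substantial gain only if the information metric becomes extremely ill-conditioned.

## 2 Minimum MMD Estimators for Gaussian Models

Throughout, $d\ge8$, and $c,C$ denote positive absolute constants whose values may change between occurrences. All results concern the population version of the estimator, in which data and simulations are unlimited.

### 2.1 The Model and the Estimator

Let $\mathbb P_\theta=\mathcal N(\mu,\Sigma)$, where $\theta=(\mu,\Sigma)$ ranges over $\Theta=\mathbb R^d\times\{\Sigma\succeq0\}$. This is the generative model obtained by applying an affine map to Gaussian noise. For $\kappa\geq1$, the true parameter is assumed to lie in
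$$\Theta_\kappa=\{(\mu,\Sigma):\mu\in\mathbb R^d,\ \kappa^{-1}I\preceq\Sigma\preceq I\}.$$

Kernels are bounded, continuous and positive semi-definite. For finite signed measures, write $\langle\nu,\nu'\rangle_k=\iint k\,d\nu\,d\nu'$, let $\|\nu\|_k$ be the associated seminorm, and let $\|\nu\|_1$ be the total mass of $|\nu|$. The estimator minimises
$$\mathrm{MMD}(\mathbb P_\theta\|\mathbb Q)=\|\mathbb P_\theta-\mathbb Q\|_k$$
over $\Theta$.

If $k$ is translation invariant, Bochner's theorem provides a finite symmetric *spectral measure* $\Lambda$ such that
$$\|\nu\|_k^2=\int|\hat\nu|^2\,d\Lambda,\qquad \hat\nu(\omega)=\int e^{i\omega\cdot x}\,\nu(dx).$$
The central limit theorem of Briol et al. (2019) is stated for translation-invariant kernels. The class includes Gaussian, Matérn and inverse multiquadric kernels, their anisotropic and sliced versions, and all finite mixtures of these.

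### 2.2 Two Measures of Robustness

A tangent vector is a pair $w=(u,A)$ with $u\in\mathbb R^d$ and $A$ symmetric. Let $\tau_{w,\theta}=\frac{d}{dt}\mathbb P_{\theta+tw}|_{t=0}$, and write $\tau_{A,\theta}$ when $u=0$. The MMD information metric is the quadratic form $g(\theta)[w]=\|\tau_{w,\theta}\|_k^2$. When it is positive definite, put
$$\Pi_\theta\nu=\arg\min_w\|\nu-\tau_{w,\theta}\|_k,\qquad \mathrm{IF}(z,\theta)=\Pi_\theta(\delta_z-\mathbb P_\theta).$$
This is the usual influence function of the kernel scoring rule, written as a projection.

We measure errors in the Fisher norm,
$$\|w\|_\theta^2=u^\top\Sigma^{-1}u+\tfrac12\|\Sigma^{-1/2}A\Sigma^{-1/2}\|_F^2.$$
The standardised *gross-error sensitivity* (Hampel et al., 1986) and its worst case are
$$\gamma_k(\theta)=\sup_z\|\mathrm{IF}(z,\theta)\|_\theta,\qquad \gamma_k^*(\kappa)=\sup_{\theta\in\Theta_\kappa}\gamma_k(\theta).$$
We set $\gamma_k(\theta)=\infty$ if $g(\theta)$ is singular.

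Our second measure does not involve a limit. For $\beta>1$, say that $k$ *tolerates* $\epsilon\in[0,1]$ at accuracy $\beta$ if the following holds. For every $(\mu,\Sigma)\in\Theta_\kappa$ and every probability measure $\mathbb H$, the MMD to $(1-\epsilon)\mathcal N(\mu,\Sigma)+\epsilon\mathbb H$ has a minimiser, and every minimiser $(\mu',\Sigma')$ satisfies
$$\beta^{-1}\Sigma\preceq\Sigma'\preceq\beta\Sigma.$$
Let $\varepsilon_k(\kappa,\beta)$ be the supremum of the tolerated values, or zero if there are none.

## 3 Robustness with Translation-Invariant Kernels

The bounds below contain a free parameter $b$, which trades one term against the other. The proofs are given in the supplementary material.

### 3.1 Gross-Error Sensitivity

**Theorem 1 (Sensitivity Lower Bound).** *Let $k$ be translation invariant. For every $\kappa\ge1$ and $1\le b\le(d-1)/2$,*
$$\gamma_k^*(\kappa)\ \ge\ \frac cd\,\min\left\{2^{d/2-b},\ 8^{-d/b}\kappa\right\}.$$

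The proof sets two requirements against each other. Robustness at isotropic Gaussians limits how quickly spectral mass can accumulate: with sensitivity $\gamma$, a suitably weighted mass of the ball of radius $r$ grows at most like $r^{2\log_2(d\gamma)}$, roughly. On the other hand, the characteristic function of a Gaussian with one small variance is concentrated on a long tube. A tube in a random direction meets a fraction of order $r^{-(d-1)}$ of the frequencies at radius $r$.

When $d\gamma$ is well below $2^{d/2}$, some tube therefore carries almost no spectral mass at high frequencies. The kernel then cannot resolve the small variance, and outliers affect its estimate on the scale of the large variances. This count of tubes through a point is in the spirit of the bush argument for the Kakeya problem (Bourgain, 1991).

### 3.2 Finite Contamination

A large sensitivity alone does not show that outliers cause a large error. The next result does. Define
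$$h(\beta)=\max_{r\ge2}\frac{\log(r/\beta^2)}{r-1},\qquad\text{so that}\qquad \max\left\{\log\frac2{\beta^2},\ \frac1{e\beta^2}\right\}\le h(\beta)\le\log2.$$

**Theorem 2 (Tolerated Contamination).** *Let $k$ be translation invariant. For every $\kappa\ge1$, $\beta>1$ and $1\le b\le(d-1)/2$,*
$$\varepsilon_k(\kappa,\beta)\le\max\left\{2e^{-h(\beta)\left(\frac{d-1}2-b\right)},\ \frac{C\beta^5d\,(100\beta)^{d/b}}{\kappa}\right\}.$$

Taking $b=d/4$ gives
$$\varepsilon_k(\kappa,\beta)\le\max\left\{2e^{-d/(17\beta^2)},\ C\beta^9d/\kappa\right\}.$$
If $\kappa$ is exponential in $d$, an exponentially small proportion of outliers thus prevents accuracy to within any fixed factor. The guarantee of Chérief-Abdellatif and Alquier (2022) still holds in this situation: the fitted distribution is very close to the truth in MMD, although one of its variances is wrong.

### 3.3 Attaining the Bounds

**Proposition 1 (Two Gaussian Kernels).** *Let $k(x,y)=\exp(-|x-y|^2/2l^2)$.*

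1. *If $l^2=d$, then $\gamma_k^*(\kappa)\le Cd\kappa$ and $\varepsilon_k(\kappa,\beta)\ge c(1-\beta^{-1})/(d\kappa)$.*
2. *If $l^2=1/\kappa$, then $\gamma_k^*(\kappa)\le C\sqrt d\,2^{d/2}$ and $\varepsilon_k(\kappa,\beta)\ge c(1-\beta^{-1})^2\,2^{-d/2}$.*

**Corollary 1 (Optimal Robustness).** *Let $K=\min\{\kappa,2^{d/2}\}$. With infima taken over translation-invariant kernels, both*
$$\inf_k\gamma_k^*(\kappa)\qquad\text{and}\qquad\inf_k\frac1{\varepsilon_k(\kappa,1+1/d)}$$
*lie between $2^{-C\sqrt d}K$ and $Cd^2K$. If $|\log_2\kappa-d/2|\ge\delta d$ for some $\delta\in(0,1/4]$, the lower bound improves to $c_\delta K/d$, where $c_\delta>0$ depends only on $\delta$.*

Up to these factors, only two strategies are needed. One is the lengthscale $\sqrt d$ suggested by the isotropic analysis, which pays the full condition number. The other is a very small lengthscale, which pays $2^{d/2}$. No mixture or other design of the spectral measure does substantially better than the better of the two.

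## 4 Other Approaches to Kernel Selection

### 4.1 Tuned Radial Kernels

Theorems 1 and 2 require one kernel to work throughout $\Theta_\kappa$, whereas lengthscales and mixture weights are usually tuned to the data. For radial kernels, a single distribution already gives the lower bound.

**Theorem 3 (Oracle Tuning).** *Let $\theta=(0,\mathrm{diag}(1,\dots,1,1/\kappa))$. Every kernel that depends only on $|x-y|$ satisfies*
$$\gamma_k(\theta)\ge c\min\left\{2^{d/2}/d^3,\ \kappa/d\right\}.$$

In particular, this applies to whichever radial kernel the median heuristic, or any other rule, selects at the uncontaminated distribution.

Adapting the *shape* of the kernel is different. By Proposition 1 with $\kappa=1$ and a linear change of variables, the kernel $\exp(-(x-y)^\top\Sigma^{-1}(x-y)/2d)$ has sensitivity at most $Cd$ at $(\mu,\Sigma)$. This choice needs knowledge of $\Sigma$.

### 4.2 Kernels without Translation Invariance

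For a general kernel, let $\chi$ be the supremum over $\Theta_\kappa$ of the condition number of $g(\theta)$, relative to the Euclidean norm $(|u|^2+\|A\|_F^2)^{1/2}$.

**Theorem 4 (General Kernels).** *Let $k$ be any bounded continuous kernel with $\chi<\infty$. For every $1\le b\le(d-1)/2$,*
$$\gamma_k^*(\kappa)\ge c\min\left\{2^{d/2-b}/d^3,\ (8^d\chi)^{-1/b}\kappa/d\right\}.$$

For $\kappa\le2^{d/4}$, the choice $b=d/4$ gives $\gamma_k^*(\kappa)\ge c\kappa/(d^3\chi^{4/d})$. A kernel that improves on $\kappa/d^3$ by a factor $F$ must then have $\chi\ge(cF)^{d/4}$. The metric $g$ is the matrix that natural gradient descent has to invert, so any such gain would come with severe numerical difficulties.

## 5 Conclusion

For the Gaussian model with unknown covariance, we have determined the best sensitivity available from a translation-invariant kernel, up to the factors in Corollary 1. The curse of dimensionality found at small lengthscales can be exchanged for a dependence on the condition number, but within this class one of the two must be paid. This argues for robust whitening of the data, or for kernels whose shape is learned.

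Three questions remain. We do not know whether $\chi$ can be removed from Theorem 4. The exponent $h(\beta)$ in Theorem 2 is sharp as $\beta\to1$, but we have not shown it to be sharp for fixed $\beta$. Finally, the factor $2^{C\sqrt d}$ near $\kappa=2^{d/2}$ may be an artefact of the proof.

---

# Supplementary Material

Appendix A collects the tools shared by the lower bounds. Appendix B proves the results of the main text.

## A Preliminary Results

We use the notation
$$n=\frac{d-1}2,\qquad a=n-b\geq0,\qquad \rho=\frac{1+1/d}2,\qquad q_A(\omega)=\omega^\top A\omega.$$
Note that $2^{a-1}\le\rho^{-a}\le2^{d/2}$. For a unit vector $v$ and $0<\sigma\le1$, let
$$\Sigma_v=I-(1-\sigma^2)vv^\top.$$

If $\nu$ has total mass zero, then $\Pi_\theta\nu=\int\mathrm{IF}(z,\theta)\,\nu(dz)$. Also, $\|\tau_{w,\theta}\|_1$ is the mean absolute value of a score whose variance is $\|w\|_\theta^2$. Hence
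$$\|\Pi_\theta\nu\|_\theta\le\gamma_k(\theta)\|\nu\|_1,\qquad\|\tau_{w,\theta}\|_1\le\|w\|_\theta.\tag{1}$$
Taking $\nu=\tau_{w,\theta}$ shows that $\gamma_k(\theta)\ge1$.

For a translation-invariant kernel, define
$$J_\Sigma(A,B)=\int q_Aq_B\,e^{-q_\Sigma}\,d\Lambda,\qquad J_\Sigma(A)=J_\Sigma(A,A).$$
The form $J_\Sigma$ decreases as $\Sigma$ increases. Since $\hat\tau_{w,\theta}=(iu\cdot\omega-\frac12q_A)e^{i\omega\cdot\mu-q_\Sigma/2}$, we have
$$\|\tau_{w,\theta}\|_k^2=\int(u\cdot\omega)^2e^{-q_\Sigma}\,d\Lambda+\tfrac14J_\Sigma(A).\tag{2}$$

**Lemma 1.** *Let $L\geq0$ be non-increasing and $0<\varrho<1$. If $L(\varrho s)\le\varrho^{-a}L(s)$ for all $s\in[s_0,s_1]$, where $s_0>0$, then $L(s)\le\varrho^{-a}(s_1/s)^aL(s_1)$ on the same interval.*

*Proof.* Let $j\ge0$ be the least integer with $\varrho^js_1\le s$. Then $L(s)\le L(\varrho^js_1)\le\varrho^{-aj}L(s_1)$, and $\varrho^js_1>\varrho s$. ∎

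**Lemma 2 (Random tubes).** *Let $\lambda$ be a measure on $\mathbb R^d$ with $\int e^{-s|\omega|^2}d\lambda\le Ms^{-a}$ for all $s\in[\sigma^2/2,1]$. For $N\ge1$, put*
$$R^2=dN^{1/b},\qquad X(v)=\int_{|\omega|>R}e^{-q_{\Sigma_v}}\,d\lambda.$$
*If $v$ is uniform on the unit sphere, then $\mathbb E X(v)\le d\,2^{d/2}M/N$.*

*Proof.* For fixed $\omega\neq0$ we have $q_{\Sigma_v}(\omega)=S|\omega|^2$, where $S=\sigma^2+(1-\sigma^2)Y$ and $Y=1-(v\cdot\omega)^2/|\omega|^2$ has the $\mathrm{Beta}(n,\frac12)$ law. This law does not depend on $\omega$, and it stochastically dominates $\mathrm{Beta}(n,1)$. Moreover $S\ge\max\{Y,\sigma^2\}$.

On $\{|\omega|>R\}$ we have $e^{-S|\omega|^2}\le e^{-SR^2/2}e^{-S|\omega|^2/2}$. Fubini's theorem and the hypothesis give
$$\mathbb EX(v)\le2^aM\,\mathbb E\left[S^{-a}e^{-SR^2/2}\right]\le2^aMn\int_0^1y^{b-1}e^{-yR^2/2}\,dy\le2^aMn\,\Gamma(b)\left(\frac2{R^2}\right)^b.$$
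Finally, $\Gamma(b)\le b^b$ and $2b\le d$. ∎

**Lemma 3.** *Let $A$ be symmetric with $\|A\|_F=1$, and let $X(v)\ge0$ satisfy $\mathbb EX(v)\le\xi$ for some $\xi>0$. There is a unit vector $v$ such that, with $\alpha=|v^\top Av|$,*
$$1\le\sqrt3\,d\alpha,\qquad|Av|^2\le3d\alpha^2,\qquad X(v)\le3d^2\alpha^2\xi.$$

*Proof.* We have $\mathbb E|Av|^2=1/d$ and $\mathbb E\alpha^2=(2+(\mathrm{tr}A)^2)/(d(d+2))\ge d^{-2}$. Thus $3d^2\alpha^2-1-d|Av|^2-X(v)/\xi$ has non-negative mean, and is non-negative for some $v$. ∎

Fix an even real Schwartz function $\psi$ on $\mathbb R$ with $0\le\hat\psi\le1$ and $\hat\psi=1$ on $[-1,1]$. Let $\nu^{v,R}$ be the signed measure with Fourier transform $\hat\nu(\omega)\hat\psi(v\cdot\omega/R)$. Then
$$|\hat\nu-\widehat{\nu^{v,R}}|\le|\hat\nu|\,\mathbf 1\{|\omega|>R\}.\tag{3}$$

**Lemma 4 (Smoothing).** *If $\theta=(\mu,\Sigma)$ with $\Sigma\succ0$ and $\Sigma\succeq\frac12(I-vv^\top)$, then*
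$$\|\tau_{A,\theta}^{v,R}\|_1\le C\left(R^2|v^\top Av|+R|Av|+\|A\|_F\right).$$
*If $A$ and $v$ are as in Lemma 3 and $R^2\ge d$, the right-hand side is at most $CR^2\alpha$.*

*Proof.* Write $x=x_vv+x_\perp$ and $f(x)=R\psi(Rx_v)\phi(x_\perp)$, where $\phi$ is the density of $\mathcal N(0,\frac12I_{d-1})$. Then $\tau^{v,R}_{A,\theta}$ is the convolution of a probability measure with $\frac12\mathrm{tr}(A\nabla^2f)$.

Split $A$ into its $vv$ block, its off-diagonal blocks and its block $A_\perp$ on $v^\perp$. With $Z$ standard Gaussian on $v^\perp$, the three resulting $L^1$ norms are at most constant multiples of
$$R^2|v^\top Av|,\qquad R\,\mathbb E|Z\cdot Av|,\qquad\mathbb E|Z^\top A_\perp Z-\mathrm{tr}A_\perp|.$$
The Cauchy–Schwarz inequality gives the first claim. The second follows from the inequalities in Lemma 3. ∎

**Lemma 5 (Doubling).** *If $k$ is translation invariant, $\theta=(0,\Sigma)$ and $\gamma_k(\theta)<\infty$, then $J_{\rho\Sigma}(A)\le d\,\gamma_k(\theta)\,J_\Sigma(A)$ for every $A$.*

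*Proof.* Let $A$ maximise $J_{\rho\Sigma}(A)/J_\Sigma(A)$, with maximum $m$. Then $J_{\rho\Sigma}(A,\cdot)=mJ_\Sigma(A,\cdot)$.

Take $\nu=\tau_{A,(0,\Sigma/d)}$. For all $w=(u,B)$,
$$\langle\nu,\tau_{w,\theta}\rangle_k=\tfrac14J_{\rho\Sigma}(A,B)=\langle\tau_{mA,\theta},\tau_{w,\theta}\rangle_k,$$
so $\Pi_\theta\nu=(0,mA)$. By (1), $\|\nu\|_1\le d\|(0,A)\|_\theta$, and hence $m\le d\gamma_k(\theta)$. ∎

## B Proofs of Main Results

### B.1 Proof of Theorem 1

Write $\gamma=\gamma_k^*(\kappa)$. We may assume that $\kappa\ge2$ and $d\gamma\le2^{a-1}$, since otherwise the claim is immediate. Lemmas 5 and 1 give
$$J_{sI}(A)\le2^{d/2}s^{-a}J_I(A)\qquad\text{for all }A\text{ and }s\in[1/\kappa,1].$$

Choose $A$ to minimise $J_I(A)$ subject to $\|A\|_F=1$, and call the minimum $j_0$. It is positive because $\gamma<\infty$. Apply Lemma 2 with
$$\lambda=q_A^2\Lambda,\qquad\sigma^2=2/\kappa,\qquad M=2^{d/2}j_0,\qquad N=8^d.$$
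Lemma 3 then provides $v$ with
$$X(v)\le3d^34^{-d}j_0\alpha^2\le j_0\alpha^2/4.$$

Let $\theta=(0,\Sigma_v)\in\Theta_\kappa$, $\nu=\tau_{A,\theta}^{v,R}$ and $(u,A')=\Pi_\theta\nu$. Orthogonal projection does not increase norms, and $J_{\Sigma_v}\ge J_I$. By (2) and (3),
$$\tfrac14j_0\|A'-A\|_F^2\le\|\tau_{(u,A'-A),\theta}\|_k^2\le\|\nu-\tau_{A,\theta}\|_k^2\le\tfrac14X(v).$$
Thus $\|A'-A\|_F\le\alpha/2$, and so $|v^\top A'v|\ge\alpha/2$.

The vector $v$ is an eigenvector of $\Sigma_v$ with eigenvalue $\sigma^2$. Therefore (1) and Lemma 4 yield
$$\frac{\alpha}{2\sqrt2\,\sigma^2}\le\|\Pi_\theta\nu\|_\theta\le C\gamma R^2\alpha.$$
Since $R^2=d\,8^{d/b}$, we conclude that $\gamma\ge c\,8^{-d/b}\kappa/d$. ∎

### B.2 Proof of Theorem 2

Suppose that $k$ tolerates some $\epsilon\ge2e^{-h(\beta)a}$. In particular $\epsilon\ge2^{-d/2}$. We show that $\epsilon$ is at most the second term in the theorem.

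After rescaling the data and the kernel, we may take the true covariances to range over $4\beta^2\kappa^{-1}I\preceq\Sigma\preceq4\beta^2I$. Let $r\ge2$ attain the maximum defining $h(\beta)$. The maximised function is positive only for $r>\beta^2$ and is decreasing for $r\ge e\beta^2$. Hence $\varrho=\beta^2/r$ lies in $[1/e,1)$.

Put $\sigma^2=4r\beta/\kappa\le4e\beta^3/\kappa$. We may assume that $20\beta^2d\sigma^2\le1$, since otherwise the second term in the theorem exceeds one.

Each $J_\Sigma$ is positive definite. Otherwise $q_A=0$ holds $\Lambda$-almost everywhere for some $A\ne0$. With uncontaminated data $\mathcal N(0,\Sigma)$, every $(0,\Sigma+tA)\in\Theta$ would then be a minimiser, and one of these has singular covariance.

**Step 1: doubling from second-order optimality.** For $s\in[4\beta^2/\kappa,4\beta^2]$, let $\mathbb Q=(1-\epsilon)\mathcal N(0,sI)+\epsilon\delta_0$. Its Fourier transform is real and at least $\epsilon$. The squared MMD from $\mathcal N(\mu,S)$ to $\mathbb Q$ is
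$$\int\left(e^{-q_S}-2\cos(\omega\cdot\mu)\,e^{-q_S/2}\,\hat{\mathbb Q}+\hat{\mathbb Q}^2\right)d\Lambda.$$
If $(\mu,S)$ is a minimiser, then so is $(0,S)$. By assumption $\beta^{-1}sI\preceq S\preceq\beta sI$. The second derivative along $S+tA$ is non-negative, which means that
$$\int q_A^2\left(e^{-q_S}-\tfrac12e^{-q_S/2}\,\hat{\mathbb Q}\right)d\Lambda\ge0.$$
Hence $J_{S/2}(A)\le(2/\epsilon)J_S(A)$ for every $A$.

Hölder's inequality gives $J_S(A)\le J_{S/2}(A)^{(r-2)/(r-1)}J_{rS/2}(A)^{1/(r-1)}$. Combining the two bounds,
$$J_{S/2}(A)\le(2/\epsilon)^{r-1}J_{rS/2}(A)\le\varrho^{-a}J_{rS/2}(A).$$
Put $s'=rs/(2\beta)$. Then $S/2\preceq\varrho s'I$ and $rS/2\succeq s'I$, so $J_{\varrho s'I}\le\varrho^{-a}J_{s'I}$. As $s$ varies, $s'$ covers $[\sigma^2/2,4\beta]$. Lemma 1 now gives
$$J_{sI}(A)\le(4e\beta)^{d/2}s^{-a}J_{4\beta I}(A),\qquad s\in[\sigma^2/2,4\beta].$$

**Step 2: two Gaussians that the kernel confuses.** Choose $A$ to minimise $J_{4\beta I}(A)$ subject to $\|A\|_F=1$, and call the minimum $j_0>0$. Apply Lemmas 2 and 3 with $\lambda=q_A^2\Lambda$, $M=(4e\beta)^{d/2}j_0$ and $N=(100\beta)^d$. We obtain $v$ with
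$$X(v)\le\frac{3d^3(8e\beta)^{d/2}}{(100\beta)^d}\,j_0\alpha^2\le\frac{j_0\alpha^2\epsilon^2}{64\beta^2}.\tag{4}$$
The last inequality uses $\epsilon^2\ge2^{-d}$, $32e<100$ and $192d^3\le10^d$. Replacing $A$ by $-A$ if necessary, assume that $v^\top Av=\alpha$.

Let $t=4\beta^2\sigma^2/\alpha$. Completing the square shows that $A\succeq-(1+|Av|^2/\alpha)(I-vv^\top)$. By Lemma 3,
$$t\left(1+|Av|^2/\alpha\right)\le20\beta^2d\sigma^2\le1.$$
It follows that $\Sigma_v\preceq2\Sigma_v+t'A\preceq3I$ for $0\le t'\le t$. Since $\sigma^2\geq4\beta^2/\kappa$, both
$$\mathbb P_0=\mathcal N(0,2\Sigma_v)\qquad\text{and}\qquad\mathbb P_1=\mathcal N(0,2\Sigma_v+tA)$$
are admissible true distributions.

Set $\nu=(\mathbb P_1-\mathbb P_0)^{v,R}$. Integrating Lemma 4 and (3) over $t'\in[0,t]$ gives
$$\|\nu\|_1\le CtR^2\alpha\le\frac{C\beta^5d\,(100\beta)^{d/b}}\kappa,\qquad\|\mathbb P_1-\mathbb P_0-\nu\|_k\le\frac t2\sqrt{X(v)}.\tag{5}$$
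It remains to prove that $\epsilon<\|\nu\|_1$.

**Step 3: comparing the estimates.** Suppose instead that $\|\nu\|_1\le\epsilon$. As in the classical two-point argument (see Chen et al., 2018), write $\nu=\nu_+-\nu_-$, where both parts have mass $\eta\le\epsilon/2$. Define
$$\mathbb Q_0=\frac{\mathbb P_0+\nu_+}{1+\eta},\qquad\mathbb Q_1=\frac{\mathbb P_1+\nu_-}{1+\eta}.$$
By (5), $\|\mathbb Q_0-\mathbb Q_1\|_k\le\frac t2\sqrt{X(v)}$.

Let $\mathbb P'$ be a minimiser for $\mathbb Q_1$, and let $\mathbb P''$ be a minimiser for
$$\mathbb Q=(1-\epsilon/2)\,\mathbb Q_0+(\epsilon/2)\,\mathbb P'.$$
We have $\mathbb Q_1\ge(1-\epsilon)\mathbb P_1$ and $\mathbb Q\ge(1-\epsilon)\mathbb P_0$, so the tolerance assumption applies to both. The covariances $S'$ and $S''$ of the two minimisers are therefore at most $3\beta I$, and
$$v^\top S'v\ge\frac{2\sigma^2+t\alpha}\beta>4\beta\sigma^2,\qquad v^\top S''v\le2\beta\sigma^2.\tag{6}$$

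Let $D=\|\mathbb P'-\mathbb P''\|_k$. The function $f(\cdot)=\|\mathbb P''-\cdot\|_k^2-\|\mathbb P'-\cdot\|_k^2$ is affine and $2D$-Lipschitz. It satisfies $f(\mathbb Q)\le0$, $f(\mathbb Q_1)\ge0$ and $f(\mathbb P')=D^2$. Hence
$$0\ge f(\mathbb Q)\ge-Dt\sqrt{X(v)}+\tfrac\epsilon2D^2,\qquad\text{so}\qquad D\le\frac{2t\sqrt{X(v)}}\epsilon.$$

Whatever the two means are,
$$|\hat{\mathbb P}'-\hat{\mathbb P}''|\ge|e^{-q_{S'}/2}-e^{-q_{S''}/2}|\ge\tfrac12|q_{S'-S''}|\,e^{-2\beta|\omega|^2}.$$
Thus $D\ge\frac12\sqrt{j_0}\,\|S'-S''\|_F$. With (4), this gives $\|S'-S''\|_F\le t\alpha/(2\beta)=2\beta\sigma^2$, which contradicts (6). ∎

### B.3 Proof of Proposition 1

Fix $\theta=(\mu,\Sigma)\in\Theta_\kappa$. Put $\tilde\Sigma=\Sigma+l^2I/2$, $\tilde\theta=(\mu,\tilde\Sigma)$ and $T=1+l^2\kappa/2$. Then $\tilde\Sigma\preceq T\Sigma$, and so $\|w\|_\theta\le T\|w\|_{\tilde\theta}$. Gaussian integration gives
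$$D:=\|\mathbb P_\theta\|_k^2=\det(I+2\Sigma/l^2)^{-1/2},\qquad\langle\delta_z,\mathbb P_\theta\rangle_k=\det(I+\Sigma/l^2)^{-1/2}e^{-|y|^2/2},$$
where $y=(\Sigma+l^2I)^{-1/2}(z-\mu)$. For every $\Sigma\succeq0$, the second determinant factor is at most $2^{d/2}D$. If $l^2=d$ and $\Sigma\preceq I$, then $D\ge1/e$.

**Sensitivity.** We have $e^{-q_\Sigma}\Lambda=D\,\mathcal N(0,(2\tilde\Sigma)^{-1})$, so (2) gives $\|\tau_{w,\theta}\|_k^2\ge\frac D4\|w\|_{\tilde\theta}^2$. Let $w=\mathrm{IF}(z,\theta)$.

If $l^2=d$, then $\|\tau_{w,\theta}\|_k^2\le\|\delta_z-\mathbb P_\theta\|_k^2\le2$. Hence $\|w\|_\theta\le CT\le Cd\kappa$.

For general $l$, differentiating $\langle\delta_x,\mathbb P_\theta\rangle_k$ in the direction $w$ gives
$$\sup_x|\langle\delta_x,\tau_{w,\theta}\rangle_k|\le2^{d/2}D\,\|w\|_{\tilde\theta}\,\sup_ye^{-|y|^2/2}\left(|y|+|y|^2+\sqrt d\right).$$
Since $\|\tau_{w,\theta}\|_k^2=\langle\delta_z-\mathbb P_\theta,\tau_{w,\theta}\rangle_k$, we obtain $\|w\|_{\tilde\theta}\le C\sqrt d\,2^{d/2}$. When $l^2=1/\kappa$ we have $T=3/2$, which gives the second sensitivity bound.

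**Tolerance.** Let $\mathbb P=\mathbb P_\theta$ and $\mathbb Q=(1-\epsilon)\mathbb P+\epsilon\mathbb H$. Consider any $\mathbb P'=\mathcal N(\mu',\Sigma')$ with $\|\mathbb P'-\mathbb Q\|_k\le\|\mathbb P-\mathbb Q\|_k$. Expanding the squares,
$$\|\mathbb P'-\mathbb P\|_k^2\le2\epsilon\,\langle\mathbb H-\mathbb P,\mathbb P'-\mathbb P\rangle_k.\tag{7}$$

Let $\varphi$ be the angle between the embeddings of $\mathbb P$ and $\mathbb P'$. Then $\sin^2\varphi\le\|\mathbb P'-\mathbb P\|_k^2/\max\{\|\mathbb P\|_k^2,\|\mathbb P'\|_k^2\}$.

If $l^2=d$, then (7) and the Cauchy–Schwarz inequality give $\sin^2\varphi\le8e\epsilon^2$. For any $l$, the inner product in (7) is at most $2^{d/2}\|\mathbb P'\|_k^2+\|\mathbb P\|_k^2$, which gives $\sin^2\varphi\le4\cdot2^{d/2}\epsilon$.

Let $e^{x_1},\dots,e^{x_d}$ be the eigenvalues of $\tilde\Sigma^{-1}\tilde\Sigma'$, where $\tilde\Sigma'=\Sigma'+l^2I/2$. Another Gaussian integral shows that
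$$\cos^2\varphi=\exp\left(-(\mu-\mu')^\top(\tilde\Sigma+\tilde\Sigma')^{-1}(\mu-\mu')\right)\prod_{i=1}^d\frac1{\cosh(x_i/2)}.$$
Suppose that one of the two bounds on $\sin^2\varphi$ equals $\zeta^2\le1/2$. Then the sublevel set under consideration is compact, so a minimiser exists. On that set $\max_i|x_i|\le C\zeta$, and hence $\pm(\Sigma'-\Sigma)\preceq C\zeta T\Sigma$. Requiring $C\zeta T\le1-\beta^{-1}$ gives both tolerance bounds. ∎

### B.4 Proof of Corollary 1

The upper bounds follow from Proposition 1. For the lower bounds, apply Theorems 1 and 2, noting that $h(1+1/d)\ge\log2-2/d$. In general, take $b=\sqrt d$. If $\log_2\kappa\le d/2-\delta d$, take $b=\max\{1,\delta d\}$. If $\log_2\kappa\ge d/2+\delta d$, take $b=\min\{8/\delta,n\}$. ∎

### B.5 Proof of Theorem 3

Let $v$ be the last coordinate vector and $\sigma^2=1/\kappa$, so that $\theta=(0,\Sigma_v)$. Write $\gamma=\gamma_k(\theta)$. We may assume that $\kappa\ge2$ and $\gamma\le c_02^{d/2}/d^3$, for a small absolute constant $c_0$ to be chosen.

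The measure $\Lambda$ is rotation invariant. Given $r=|\omega|>0$, the variable $Y=1-(v\cdot\omega)^2/r^2$ has the $\mathrm{Beta}(n,\frac12)$ law, and
$$q_{\Sigma_v}=\sigma^2r^2+xY,\qquad x=(1-\sigma^2)r^2\in[r^2/2,r^2].$$
Split $J_{\Sigma_v}(I)=J^{\le}+J^>$ according to whether $r\le R$ or $r>R$, where $R^2=C_0d$.

**High frequencies.** Rescaling the variable in the Beta integral gives
$$\mathbb Ee^{-\rho xY}\ge\rho^{-n}\,\mathbb E\left[e^{-xY};Y\le\rho\right].$$
The expectation on the right is at least $e^{-x/4}\Pr(Y\le1/4)\ge e^{-x/4-Cd}$, while $\mathbb E[e^{-xY};Y>\rho]\le e^{-x/2}$. For a large enough absolute constant $C_0$, it follows that $\mathbb Ee^{-\rho xY}\ge\frac12\rho^{-n}\mathbb Ee^{-xY}$ whenever $r>R$. By Lemma 5,
$$J^>\le2\rho^nJ_{\rho\Sigma_v}(I)\le2\rho^nd\gamma\,J_{\Sigma_v}(I).$$
For small $c_0$ this implies $J^\le>0$ and $J^>\le Cc_0d^{-2}J^\le$.

**Low frequencies.** For $x\le C_0d$, let $Y$ have the tilted density $f(y)\propto y^{n-1}(1-y)^{-1/2}e^{-xy}$, with mean $\bar y$. We have
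$$\big(y(1-y)f\big)'=sf,\qquad s(y)=n(1-y)-\tfrac y2-xy(1-y).$$
Integration by parts gives $\mathbb Es(Y)=0$ and $\mathrm{Cov}(Y,s(Y))=-\mathbb E[Y(1-Y)]$.

The first identity gives $\bar y/2\le n(1-\bar y)\le(x+\frac12)\bar y$, so $1-\bar y\ge1/d$ and $\bar y\ge c$. Since $s$ is $Cd$-Lipschitz, the second gives $\bar y(1-\bar y)-\mathrm{Var}\,Y\le Cd\,\mathrm{Var}\,Y$. Hence $\mathrm{Var}\,Y\ge c/d^2$. For all real $\zeta$ and $\zeta'$, it follows that
$$\mathbb E(\zeta+\zeta'Y)^2\ge\zeta^2\,\frac{\mathrm{Var}\,Y}{\mathbb EY^2}\ge\frac{c\,\zeta^2}{d^2}.$$

**Conclusion.** Let $\nu=\tau_{I,\theta}^{v,R}$ and $(u,A')=\Pi_\theta\nu$. The problem is invariant under orthogonal maps that fix $v$, so $A'-I=\zeta I+\zeta'(I-vv^\top)$ for some $\zeta,\zeta'$. Then $q_{A'-I}=r^2(\zeta+\zeta'Y)$. Using (2) and (3) as in Section B.1,
$$c\,d^{-2}\zeta^2J^\le\le J_{\Sigma_v}(A'-I)\le J^>.$$
If $c_0$ is small enough, then $|\zeta|\le1/2$, and so $v^\top A'v\ge1/2$. Lemma 4 gives $\|\nu\|_1\le Cd$, and (1) yields $\gamma\ge c\kappa/d$. ∎

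### B.6 Proof of Theorem 4

Write $\gamma=\gamma_k^*(\kappa)$. We may assume that $\kappa\ge4$ and $4d^3\gamma\le\rho^{2-a}$. We construct a substitute for the spectral measure by averaging over the mean with a wide Gaussian weight.

**Step 1: localised spectral measures.** Let $\Phi(x)=k(\cdot,x)$, and let $D_w=u\cdot\nabla+\frac12\mathrm{tr}(A\nabla^2)$ for $w=(u,A)$. For $V\ge d$, put $W(x)=e^{-|x|^2/2V}$. The distribution $F_w=W\,D_w\Phi$ takes values in the reproducing kernel Hilbert space and is a finite sum of derivatives of square-integrable functions. We may therefore define
$$\lambda_w(d\omega)=(2\pi)^{-d}\|\hat F_w(\omega)\|^2\,d\omega.$$

Let $\phi_S$ be the density of $\mathcal N(0,S)$, where $0\prec S\preceq I$. The function $W\phi_S(\cdot-y)$ equals $W_S(y)$ times the density of $\mathbb P_{\theta(y,S)}$, where
$$W_S(y)=\det(I+S/V)^{-1/2}e^{-y^\top(S+VI)^{-1}y/2},\qquad\theta(y,S)=\left(V(S+VI)^{-1}y,\ (S^{-1}+I/V)^{-1}\right).$$
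This covariance lies between $S/2$ and $S$. Integrating by parts, $(F_w*\phi_S)(y)=W_S(y)\int\Phi\,d\tau_{w,\theta(y,S)}$. Plancherel's theorem then gives
$$\int e^{-(q_S+q_{S'})/2}\,d\lambda_w=\int W_S(y)W_{S'}(y)\,\langle\tau_{w,\theta(y,S)},\tau_{w,\theta(y,S')}\rangle_k\,dy.\tag{8}$$

**Step 2: doubling.** Choose a Euclidean orthonormal basis $\mathcal B$ of tangent vectors, each of the form $(u,0)$ or $(0,A)$, which includes $(0,I/\sqrt d)$. It has at most $d^2$ elements. Write $w_s=(\sqrt s\,u,sA)$ and
$$\Psi(s)=\sum_{w\in\mathcal B}\int e^{-s|\omega|^2}\,d\lambda_{w_s}.$$

Fix $s\in[2/\kappa,1]$. Let $\theta=\theta(y,sI)\in\Theta_\kappa$ and $\theta'=\theta(y,sI/d)$, and put $T(y)=\sum_{w\in\mathcal B}\|\tau_{w_s,\theta}\|_k^2$. By (8), $\Psi(s)=\int W_{sI}^2\,T\,dy$.

At $\theta$, the vectors $w_s$ are Fisher-orthogonal with Fisher norms at least $1/\sqrt2$. Hence $\|\tau_{w',\theta}\|_k\le\sqrt{2T(y)}\,\|w'\|_\theta$ for every $w'$. Also $\|\tau_{w_s,\theta'}\|_1\le\sqrt2\,d$ by (1). Replacing $\tau_{w_s,\theta'}$ by its projection and using (1) again,
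$$\langle\tau_{w_s,\theta},\tau_{w_s,\theta'}\rangle_k\le2d\gamma\,T(y).$$
Moreover $W_{sI/d}\le2W_{sI}$, because $V\ge d$. Applying (8) with $S=sI$ and $S'=sI/d$, we find
$$\Psi(\rho s)\le\sum_{w\in\mathcal B}\int e^{-\rho s|\omega|^2}\,d\lambda_{w_s}\le4d^3\gamma\,\Psi(s)\le\rho^{2-a}\Psi(s).$$

From now on let $A=I/\sqrt d$. Lemma 1 applies to the non-increasing function $s^{-2}\Psi(s)$, and shows that
$$\int e^{-s|\omega|^2}\,d\lambda_{(0,A)}\le s^{-2}\Psi(s)\le2^{d/2}s^{-a}\Psi(1),\qquad s\in[2/\kappa,1].$$
By Lemma 2 with $\sigma^2=4/\kappa$ and $N=8^d\chi$, there is a unit vector $v$ with $X(v)\le d\,4^{-d}\Psi(1)/\chi$.

**Step 3: choosing the mean.** Let $S=\Sigma_v$ and $\theta_y=\theta(y,S)\in\Theta_\kappa$. Let $f$ be the density of $\mathcal N(0,S)^{v,R}$, which is an even Schwartz function. Let $\nu_y$ be the signed measure of total mass zero with density
$$W_S(y)^{-1}D_{(0,A)}\big[W\,f(\cdot-y)\big].$$
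Then $(F_{(0,A)}*f)(y)=W_S(y)\int\Phi\,d\nu_y$. Plancherel's theorem, (3) and (8) give
$$\int W_S^2\,\|\tau_{A,\theta_y}-\nu_y\|_k^2\,dy\le X(v),\qquad\int W_S^2\,\mathrm{tr}\,g(\theta_y)\,dy\ge\Psi(1).$$

Now let $V\to\infty$, keeping $k,d,\kappa$ and $b$ fixed, and set $\mathcal Y=\{y:|y|^2\le dV\log V\}$. The following estimates are uniform in $v$.

By Fatou's lemma, $\Psi(1)$ stays bounded away from zero. The trace of $g$ is bounded on $\Theta_\kappa$, and
$$\int_{\mathcal Y^c}W_S^2\,dy\le\int_{\mathcal Y^c}e^{-|y|^2/(V+1)}\,dy\to0.$$
For large $V$, there is therefore some $y\in\mathcal Y$ with
$$\|\tau_{A,\theta_y}-\nu_y\|_k^2\le\frac{2d\,4^{-d}}\chi\,\mathrm{tr}\,g(\theta_y)\le2d^34^{-d}\lambda_{\min}(g(\theta_y))\le\frac{\lambda_{\min}(g(\theta_y))}{4d}.\tag{9}$$
The last step uses $8d^4\le4^d$, which holds for $d\geq8$.

Uniformly over $y\in\mathcal Y$, we have $W(y)/W_S(y)\to1$. The function $x\mapsto W(y+x)/W(y)$ tends to $1$, together with its first two derivatives, on $\{|x|\le V^{1/4}\}$, in the sense of $C^2$ convergence. Everywhere, it and these derivatives are $O(V^{d/2})$. As $f$ is a Schwartz function, $\|\nu_y\|_1\to\|D_{(0,A)}f\|_1$ uniformly over $\mathcal Y$. Lemma 4 then gives $\|\nu_y\|_1\le CR^2/\sqrt d$ for large $V$.

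Finally, let $(u,A')=\Pi_{\theta_y}\nu_y$. By (9), $\|A'-A\|_F\le1/(2\sqrt d)$, so $v^\top A'v\ge1/(2\sqrt d)$. The vector $v$ is an eigenvector of the covariance in $\theta_y$, with eigenvalue at most $4/\kappa$. By (1),
$$\gamma\ge\frac{c\kappa}{R^2}=\frac{c\,\kappa}{d\,(8^d\chi)^{1/b}}.\qquad∎$$
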